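# How Many Cells Does Dynamic Partitioning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantized variable length Markov chains (QVLMC) are weakly dense among stationary processes if the number $N$ of quantizer cells may grow. We determine how good the approximation can be for given $N$, in Ornstein's mean square distance and with memory of any finite length. The target is a real-valued, dependent Gaussian autoregression with summable coefficients, whose autoregressive transfer function $A$ has no zeros in the closed unit disc.

For QVLMC's the best error is of exact order $N^{-2}$ with interval cells and $e^{-\Theta(N)}$ with arbitrary cells. For quantized state chains, which drop one conditional independence assumption, it is of exact order $N^{-5/2}$ with interval cells. With arbitrary cells we find it in closed form for every $N\ge2$: it is zero if and only if $N\ge\max_{|z|=1}|A(z)|$. The exponent $5/2$ and the sufficiency of finitely many cells extend, under moment and (for the former) smoothness conditions, to nonlinear first order autoregressions with Gaussian noise. The lower bounds apply to every fitted model. The upper bounds are existence results.

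*Key words and phrases.* Common information, Lower bound, Nonlinear autoregression, Ornstein distance, Quantization, Reverse water-filling, Variable length Markov chain.

## 1 Introduction

Bühlmann (1999), cited below as [B], models a real-valued time series through the sequence of quantizer cells which it visits. The cell labels form a variable length Markov chain (Bühlmann & Wyner, 1999), and each observation is drawn from a density attached to its cell. Two results support this QVLMC model. Theorem 2.1 of [B] says that the class is weakly dense among stationary processes. Theorem 2.2 compares it with the quantized state chains (QSVLMC), in which the quantized past may influence the whole conditional density: the classes agree under a conditional independence assumption, labelled (B). Neither result says how many cells are needed.

We answer this question and ask what two features of the model cost.

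(1) In practice the cells are intervals, although the definition admits arbitrary sets.

(2) Under assumption (B), the position of an observation within its cell is unrelated to the past.

Both features change the order of the error. For a dependent Gaussian autoregression satisfying condition (G) below, the smallest distance to a model with $N$ cells is as follows.

| | interval cells | arbitrary cells |
|---|---|---|
| QVLMC | $\asymp N^{-2}$ | $e^{-\Theta(N)}$ |
| QSVLMC | $\asymp N^{-5/2}$ | explicit, and zero iff $N\ge\Vert A\Vert_\infty$ |

In particular, every stationary Gaussian AR(1) process is a limit of chains which remember a single bit of each past observation. No QVLMC class with a bounded number of cells has such a limit, except for white noise.

We know of no earlier rates for these approximation problems. Hu, Liu & Fu (2026) bound the one-step Wasserstein risk of forecasts from quantized histories. Their approximation terms are of order $1/N$ and concern conditional laws, not the law of the process. Papageorgiou & Kontoyiannis (2021) also use quantized contexts, but their leaf models see the unquantized lags.

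The closest mathematical work concerns mixtures of product measures. Wyner (1975) introduced the least information needed to make two variables conditionally independent, and Xu, Liu & Chen (2013) treat many variables. For Gaussian vectors this is a determinant maximization (Moharrer & Wei, 2017), which for circulant covariances gives the finite analogue of our threshold $\log\|A\|_\infty$. Op 't Veld & Gastpar (2016) trade information against residual total correlation. Austin (2020) approximates measures of small dual total correlation by mixtures of products in a transportation metric. We obtain the exact distance at every rate $\log N$, and we deal with a constraint absent from these works: the mixing variable has to be read causally off the observations, through a given type of quantizer. This constraint produces the exponent $5/2$.

Several tools are borrowed. Passing a codeword index from one block to the next is due to Gossner, Hernández & Neyman (2006) and Cuff & Zhao (2011), and approximation by independent blocks goes back to Shields (1979). We cancel interactions by the Hubbard–Stratonovich device. One step of the main lower bound is a form of the conservation law for directed information (Massey & Massey, 2005). The exponential bounds adapt ideas from finite Gaussian mixtures (Moitra & Valiant, 2010; Ma, Wu & Yang, 2024).

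Section 2 fixes the models and the distance, section 3 states the results, section 4 applies them to processes simulated in [B], and section 5 concludes. The proofs are collected in the Appendix.

## 2 The models and the distance

### 2.1 Chains with a quantized memory

A quantizer is a measurable map $q:\mathbb R\to\{0,\dots,N-1\}$, with cells $I_x=q^{-1}(x)$. We write $Y$ for the target, $Y'$ for a model and $X'_t=q(Y'_t)$ for its symbols. A string $(Y_u,\dots,Y_v)$ is denoted by $Y_u^v$.

**Definition 2.1** *A stationary, square integrable process $Y'$ belongs to $\mathcal S(q)$ if, for some finite order $p$, the law of $Y'_t$ given its past has a density depending only on $X'_{t-p},\dots,X'_{t-1}$. It belongs to $\mathcal Q(q)$ if in addition, given all symbols, the $Y'_t$ are independent with densities $f_{X'_t}$ depending only on the current symbol.*

These are the QSVLMC's and QVLMC's of [B], with any finite context tree. Let $\mathcal S_N$ and $\mathcal Q_N$ be the unions over all quantizers with at most $N$ cells. A superscript "int" restricts the cells to intervals.

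For $Y'\in\mathcal S(q)$, the density of $Y'_u,\dots,Y'_v$ given the past factorizes once the symbols are fixed. This gives a property which we use repeatedly.

(F) Given $X'_{u-p},\dots,X'_v$, the variables $Y'_u,\dots,Y'_v$ are independent, and the law of $Y'_t$ depends only on $X'_{t-p},\dots,X'_t$.

### 2.2 Ornstein's distance

Let $\|\cdot\|$ denote the $L^2$ norm and $\mathcal W$ the quadratic Wasserstein distance. Following Gray, Neuhoff & Shields (1975), put

$$d(Y,Y')=\inf\|Y_0-Y'_0\|=\lim_{n\to\infty}n^{-1/2}\,\mathcal W\big(Y_1^n,(Y')_1^n\big),\tag{2.1}$$

where the infimum is over jointly stationary couplings. (For the nontrivial inequality, concatenate independent copies of an optimal coupling of $n$-blocks, shift at random and take a weak limit.) The distance to a class is the infimum over its members.

Convergence in $d$ implies the finite-dimensional convergence of [B, Theorem 2.1]. It also implies convergence of the autocovariances uniformly in the lag.

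### 2.3 Target processes

We consider two kinds of stationary real-valued processes. In both, $Z_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, is independent of $Y_{<t}=(Y_u)_{u<t}$.

(G) $\sum_{j\ge0}a_jY_{t-j}=Z_t$ with $a_0=1$ and $\sum|a_j|<\infty$. The function $A(z)=\sum a_jz^j$ is not constant and has no zeros for $|z|\le1$.

(M) $Y_t=m(Y_{t-1})+Z_t$ with $m$ measurable and $EY_0^2<\infty$.

Condition (G) covers every causal, invertible Gaussian ARMA process other than white noise. Under (G) let $s(\omega)=\sigma/|A(e^{i\omega})|$, and let $\langle\cdot\rangle$ denote the average over $\omega\in[-\pi,\pi]$. Then $s^2/(2\pi)$ is the spectral density and $\langle\log s\rangle=\log\sigma$.

Positive constants $c,C$ depend only on the law of $Y$ and may change from line to line.

## 3 Range of the models with $N$ cells

### 3.1 The exact distance to QSVLMC's

**Theorem 3.1** *Assume (G), let $N\ge2$, and let $\theta>0$ solve $\langle\log^+(s/\theta)\rangle=\log N$. Then*

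$$d(Y,\mathcal S_N)^2=\big\langle\min(s,\theta)^2\big\rangle-\big\langle\min(s,\theta)\big\rangle^2 .$$

*In particular, $d(Y,\mathcal S_N)=0$ if and only if $N\ge\|A\|_\infty=\max_{|z|=1}|A(z)|$.*

The first term is the distortion of an optimal source code of rate $\log N$, given by reverse water-filling. The second is what can be recovered by adding independent noise to the codewords. The approximating chains have comb-shaped cells, so that the symbols carry a message in the fine digits of the observations.

### 3.2 Sharp rates for the other classes

**Theorem 3.2** *Assume (G). For all sufficiently large $N$,*

*(i)* $cN^{-2}\le d(Y,\mathcal Q_N^{\rm int})\le CN^{-2}$,

*(ii)* $cN^{-5/2}\le d(Y,\mathcal S_N^{\rm int})\le CN^{-5/2}$,

*(iii)* $e^{-CN}\le d(Y,\mathcal Q_N)\le e^{-cN}$.

The lower bounds in (i) and (iii) use only bounded Lipschitz functions of one pair $(Y_0,Y_k)$. They therefore also limit the speed of the weak convergence in [B, Theorem 2.1].

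Informally, the exponent in (ii) arises as follows. The position of $Y_t$ within its cell has correlation of order $1/N$ with the future. A quantized state chain can reproduce this only if its symbols announce the future in advance, at a rate of order $1/N$ per step. The announcement is made by moving a fraction $1/N$ of the observations across cell boundaries, each by a distance $N^{-2}$. The mean squared cost is $N^{-5}$.

### 3.3 Cells of equal probability

The default quantizer of [B, formula (3.1)] uses sample quantiles, so its top cell has probability about $1/N$. Such a cell alone rules out the optimal rate.

**Proposition 3.1** *Assume (G). If $q$ has a cell $(b,\infty)$ and $\alpha=P[Y_0>b]$ is sufficiently small, then $d(Y,\mathcal Q(q))\ge c\sqrt\alpha/\log(1/\alpha)$.*

With equal probabilities the error is thus at least $c/(\sqrt N\log N)$. The rate $N^{-2}$ is attained with the cut points

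$$\tan\{\pi(j/N-1/2)\},\qquad j=1,\dots,N-1.\tag{3.1}$$

### 3.4 Nonlinear autoregressions

**Theorem 3.3** *Assume (M).*

*(i) If $N\ge2$ and $N+1/N>2\sqrt{\operatorname{Var}(Y_0)}/\sigma$, then $d(Y,\mathcal S_N)=0$.*

*(ii) If $EY_0^4<\infty$ and $m$ is non-constant with a bounded continuous derivative, then $cN^{-5/2}\le d(Y,\mathcal S_N^{\rm int})\le CN^{-5/2}$ for all sufficiently large $N$.*

Part (i) needs no regularity of $m$. It is a sufficient condition only.

## 4 Examples

*Gaussian AR(2).* Section 6.1 of [B] considers $Y_t=0.5Y_{t-1}-0.8Y_{t-2}+Z_t$. Here $\|A\|_\infty=A(-1)=2.3$. Three cells are necessary and sufficient for arbitrarily good approximation by QSVLMC's, while no finite number suffices for QVLMC's.

*Other linear models.* For an AR(1) with coefficient $\phi$ the threshold is $1+|\phi|<2$. For an AR($p$) it is below $2^p$, however persistent the process. For $Y_t=Z_t+\vartheta Z_{t-1}$ with $0<|\vartheta|<1$ it is $1/(1-|\vartheta|)$.

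*Threshold AR(1).* The TAR model of [B] has $|m(y)|=0.9|y|$, so $EY_0^2=\sigma^2/0.19$. Since $2/\sqrt{0.19}<5.2$, five cells suffice by Theorem 3.3(i).

## 5 Conclusions

Under (G), the density theorem for QVLMC's holds in Ornstein's distance, at rate $N^{-2}$ for intervals and at an exponential rate in general. No choice of context tree, cell densities or fitting method improves these orders. Assumption (B) costs a factor $\sqrt N$ with intervals. With arbitrary cells it decides whether finitely many cells are enough.

Our constructions approximate the law of the process. They may need very long memory, and we do not claim that they forecast the observed series well or that the context algorithm finds them. The constants in Theorem 3.2 and the multivariate case remain open.

## Appendix

Logarithms are natural and $|\cdot|$ is the Euclidean norm. Standard facts on entropy and mutual information are taken from Cover & Thomas (2006).

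Under (G), $\Sigma_n$ denotes the covariance matrix of $Y_1^n$, with orthonormal eigenvectors $u_i$ and eigenvalues $s_i^2\in[\min s^2,\max s^2]$. Szegő's theorem states that $n^{-1}\sum_iF(s_i)\to\langle F(s)\rangle$ for continuous $F$ (Grenander & Szegő, 1958). We put $Q=\Sigma_n^{-1}$ and $\kappa=1/\min s^2$, so that $Q\preceq\kappa I$.

**Two lemmas.** Define

$$\beta_n^2=n^{-1}E\,\mathcal W^2\big(\text{law}(Y_1^n\mid Y_{\le0}),\ \text{law}(Y_1^n)\big).$$

Then $\beta_n\to0$ under either assumption. Under (G), write $Y_t=\sum\psi_jZ_{t-j}$ and resample $Z_u$ for $u\le0$. This costs $2\sigma^2\sum_{t\le n}\sum_{j\ge t}\psi_j^2=o(n)$.

Under (M) the transition density is positive, so the chain converges in total variation from almost every starting point (Tierney, 1994, Theorem 1). It can therefore be coupled with a stationary copy independent of $Y_{\le0}$, so that the two agree from time $k$ on with probability tending to one as $k\to\infty$. Uniform integrability of $Y_t^2$ then gives $\beta_n\to0$.

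Call a square integrable vector $(Y'_1,\dots,Y'_L)$ a *$q$-chain* if the law of each $Y'_t$ given its predecessors has a density depending only on $t$ and their symbols. Call it *simple* if, given all symbols, its coordinates are independent with densities $f_{X'_t}$ not otherwise depending on $t$.

**Lemma A.1** *Let $q$ have at least two cells of positive Lebesgue measure. Let $Y^*$ consist of $L/n$ independent copies of $Y_1^n$, coupled with a $q$-chain $Y'$ so that $E|Y^*-Y'|^2\le L\delta^2$. Then $d(Y,\mathcal S(q))\le\delta+\beta_n$. If the chain is simple, then $d(Y,\mathcal Q(q))\le\delta+\beta_n$.*

*Proof.* By concatenating independent copies we may take $L$ arbitrarily large. Label the two cells 0 and 1. A *frame* consists of $L$ independent copies of $Y'$, each followed by the symbol 0, then $L+1$ or $L+2$ symbols 1 according to a fair coin, and a final 0. At these extra positions, draw the value from a fixed square integrable density on the cell, namely $f_0$ or $f_1$ in the simple case. Concatenate independent frames.

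The word of symbols written since the last end of a frame is a finite irreducible Markov chain. It is aperiodic, since the two frame lengths differ by one. Start it in equilibrium.

The pattern of $L+1$ ones followed by a zero occurs exactly at the ends of frames. Hence the current word is a function of a bounded number of recent symbols, and it determines the next conditional density. The process thus belongs to $\mathcal S(q)$, and to $\mathcal Q(q)$ in the simple case.

To couple it with $Y$, choose the frame boundaries independently of $Y$. Go from left to right through the $n$-blocks occupied by copies of $Y'$. Couple each such block of $Y$ optimally, conditionally on its past, with a copy of $Y_1^n$. The copies obtained are independent, and the cost is $n\beta_n^2$ per block. Then apply the given coupling to each group of $L/n$ copies.

The extra positions form a fraction $O(1/L)$ of all positions. By (2.1) the squared distance is at most $(\delta+\beta_n)^2+O(1/L)$. □

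**Lemma A.2** *Let $q$ arise from $q_0$ by cutting some cells, with union $\Gamma$, into $b\ge2$ subcells each, labelled by digits $0,\dots,b-1$. Assume that for each $y\in\Gamma$, every subcell of its cell meets $[y-w,y+w]$ in positive measure. Let $Y_1^n$ be coupled with a random vector $W$ and a square integrable $\tilde Y_1^n$ which is a $q_0$-chain conditionally on $W$. Put $\nu=n^{-1}\sum_tP[\tilde Y_t\in\Gamma]$. If*

$$E|Y_1^n-\tilde Y_1^n|^2\le n\delta^2,\qquad I(W;Y_1^n)<n\nu\log b,$$

*then $d(Y,\mathcal S(q))\le\delta+w\sqrt\nu+\beta_n$.*

*Proof.* We use the soft covering lemma (Wyner, 1975; Han & Verdú, 1993; for general alphabets, Cuff, 2013). Let $R>I(W;Y_1^n)$, and draw at least $e^{kR}$ independent codewords, each consisting of $k$ independent copies of $W$. Pass a uniformly chosen codeword letter by letter through the conditional law of $Y_1^n$ given $W$. The lemma states that the output law, given the codebook, differs from that of $k$ independent copies of $Y_1^n$ by an expected total variation tending to zero as $k\to\infty$.

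Choose $\nu'<\nu$ with $I(W;Y_1^n)<n\nu'\log b$ and put $\ell=\lfloor kn\nu'\rfloor$. Draw $b^\ell$ codewords, indexed by strings of $\ell$ digits. We construct stages $j=0,\dots,K$ of $kn$ time points each. Let $D_{j,i}$ be independent uniform digits and $M_{j+1}=(D_{j,1},\dots,D_{j,\ell})$.

In stage 0 let $\tilde Y_t$ equal a fixed point of $\Gamma$. In stage $j\ge1$ draw $k$ independent blocks $(Y^\circ,\tilde Y)$ from the conditional law of $(Y_1^n,\tilde Y_1^n)$, given the letters of codeword $M_j$.

Put $Y'_t=\tilde Y_t$ if $\tilde Y_t\notin\Gamma$. At the $i$-th visit to $\Gamma$ in stage $j$, draw $Y'_t$ uniformly from the points within distance $w$ of $\tilde Y_t$ in subcell $D_{j,i}$ of its cell. There is one exception: after a stage with fewer than $\ell$ visits, all later $Y'_t$ are independent standard normal.

For a fixed codebook, $Y'$ is a $q$-chain. Indeed, its past symbols show whether the exception has occurred. If it has not, they determine $M_j$ and the earlier values $q_0(\tilde Y_u)$, and hence the conditional law of $\tilde Y_t$ given all earlier $\tilde Y_u,Y'_u$. The next digit is uniform and independent of these.

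Now fix $K$ and let $k\to\infty$. Averaged over the codebook, each stage $j\ge1$ consists of $k$ independent copies of $(Y_1^n,\tilde Y_1^n)$. By the law of large numbers, the exception has probability $o(1)$.

Given the codebook, the vectors $Y^\circ$ of different stages are independent. By soft covering, they can be coupled with a vector $Y^*$ of independent copies of $Y_1^n$ so that $P[Y^\circ\ne Y^*]=o(1)$. Extend $Y^*$ independently to stage 0.

Each coordinate of $Y^*$, $Y^\circ$ and $\tilde Y$ has one of finitely many square integrable laws. By uniform integrability, the two exceptional events therefore contribute $o(k)$ to the squared error. With $L=(K+1)kn$,

$$L^{-1}E|Y^*-Y'|^2\le(\delta+w\sqrt\nu)^2+O(1/K)+o(1).$$

Some codebook does at least as well as this average. Apply Lemma A.1, and let $k\to\infty$ and then $K\to\infty$. □

The *comb* of period $w$ is the quantizer $q(y)=\lfloor Ny/w\rfloor \bmod N$. It satisfies the condition of Lemma A.2 with $q_0$ constant, $\Gamma=\mathbb R$, $b=N$ and $\nu=1$. A vector with independent coordinates having densities is a $q_0$-chain for this $q_0$.

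**Proof of Theorem 3.1.**

*Step 1. Lower bound.* Let $Y'\in\mathcal S_N$ have order $p$, and take a stationary coupling with $\|Y_0-Y'_0\|=\varepsilon$. Put $V=(X'_{1-p},\dots,X'_n)$. Let $\zeta$ and $\zeta'$ be the residuals of $Y_1^n$ and $(Y')_1^n$ after subtracting their conditional means given $V$.

By (F), $\zeta'$ has covariance $\gamma^2I$, with $\gamma\ge0$ not depending on $n$. Put $g_i=\|u_i\cdot\zeta\|\le s_i$. The triangle inequality gives

$$\sum_i(g_i-\gamma)^2\le E|\zeta-\zeta'|^2\le n\varepsilon^2.\tag{A.1}$$

The variables $u_i\cdot Y_1^n$ are independent and Gaussian, and the Gaussian law maximizes entropy for given variance. Hence

$$\sum_i\log(s_i/g_i)\le\sum_iI(V;u_i\cdot Y_1^n)\le I(V;Y_1^n)\le(n+p)\log N.\tag{A.2}$$

Suppose first that $\gamma\le\theta$, and put $\lambda=2\theta(\theta-\gamma)\ge0$. The function $g\mapsto(g-\gamma)^2-\lambda\log g$ is convex with its minimum at $\theta$. On $(0,s_i]$ it is therefore minimized at $\min(s_i,\theta)$, so

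$$(g_i-\gamma)^2+\lambda\log(s_i/g_i)\ge(\min(s_i,\theta)-\gamma)^2+\lambda\log^+(s_i/\theta).$$

Average over $i$, use (A.1) and (A.2), and let $n\to\infty$. The terms $\lambda\log N$ cancel, leaving $\varepsilon^2\ge\langle(\min(s,\theta)-\gamma)^2\rangle$.

If $\gamma>\theta$, then $(g_i-\gamma)^2\ge(\min(s_i,\theta)-\theta)^2$, and so $\varepsilon^2\ge\langle(\min(s,\theta)-\theta)^2\rangle$. In both cases $\varepsilon^2$ is at least the variance of $\min(s,\theta)$ over $\omega$.

*Step 2. Upper bound.* Take $\theta'>\theta$, $g_i=\min(s_i,\theta')$ and $\gamma=\langle\min(s,\theta')\rangle$. Let $W$ be centered Gaussian with covariance $\sum(s_i^2-g_i^2)u_iu_i^\top$. With independent standard normals $\xi_i$, put

$$Y_1^n=W+\sum_ig_i\xi_iu_i,\qquad\tilde Y_1^n=W+\gamma\sum_i\xi_iu_i.$$

Given $W$, the coordinates of $\tilde Y$ are independent. Moreover,

$$n^{-1}I(W;Y_1^n)=n^{-1}\sum_i\log^+(s_i/\theta')\to\langle\log^+(s/\theta')\rangle<\log N,$$

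and $n^{-1}E|Y_1^n-\tilde Y_1^n|^2$ tends to the variance of $\min(s,\theta')$. Apply Lemma A.2 with a comb, and let $w\to0$, $n\to\infty$ and $\theta'\downarrow\theta$.

*Step 3. The threshold.* The function $s$ is continuous and not constant, and $\theta<\max s$. So the variance vanishes exactly when $\theta\le\min s$. This is equivalent to $\log N\ge\langle\log(s/\min s)\rangle=\log\|A\|_\infty$. □

**Proof of Theorem 3.2(ii), lower bound.** Rescale so that $\sigma=1$, and fix $k\ge1$ with $a_k\ne0$. Let $Y'\in\mathcal S_N^{\rm int}$ have order $p$, and take a stationary coupling with $\|Y_0-Y'_0\|\le\varepsilon$, where $\varepsilon>0$.

Refining $q$ preserves membership in $\mathcal S(q)$. We refine it by the cut points $j/N$, $|j|\le N$, obtaining at most $4N$ cells. Call the cells which partition $(-1,1]$ *inner*, and let $\ell_x\le1/N$ and $\bar y_x$ be their lengths and midpoints. By convexity, $\sum\ell_x^3\ge cN^{-2}$. The *core* of an inner cell is $\{y:|y-\bar y_x|<\ell_x/4\}$.

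Let $g$ vanish off the cores. On each core let it be odd about $\bar y_x$, with

$$g(\bar y_x+u)=\min(u,\ell_x/4-u),\qquad0\le u\le\ell_x/4.$$

Then $g$ is 1-Lipschitz and $|g|\le1/(8N)$. Put $G(y)=g(y)(y-\bar y_x)$ on the cores and $G=0$ elsewhere. This function is nonnegative and $(1/N)$-Lipschitz, with integral $\ell_x^3/256$ over a core. Hence

$$EG(Y_0)\ge cN^{-2}.\tag{A.3}$$

Define $T_t=\bar y_x$ if $Y_t$ lies in the core of cell $x$, and $T_t=Y_t$ otherwise. Put $\eta=H(X'_0\mid T_0)$.

*Step 1. Show that $\eta\le C(N\varepsilon)^{2/3}$.* Let $\Delta_x(y)$ be the distance from $y$ to $I_x$. For every $x$,

$$\tfrac23\Delta_x(Y_0)\le\Delta_x(T_0)\le2\Delta_x(Y_0).$$

Also $\Delta_{X'_0}(Y_0)\le|Y_0-Y'_0|$. Bound the conditional entropy by the cross entropy with weights proportional to $\exp(-\lambda\Delta_x(T_0)^2)$. Using $\log(1+u)\le u$,

$$\eta\le4\lambda\varepsilon^2+E\sum_{x\ne q(Y_0)}e^{-4\lambda\Delta_x(Y_0)^2/9}\le4\lambda\varepsilon^2+CN\lambda^{-1/2}.$$

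The last inequality holds because the cells are intervals and $Y_0$ has a bounded density. Take $\lambda=(N/\varepsilon^2)^{2/3}$.

*Step 2. Bound what the symbols can reveal.* Let $V_t=(X'_1,\dots,X'_t)$ and $h_t=H(V_t\mid Y_{\le t})$, with $h_0=0$. The chain rule gives

$$H(V_t\mid Y_{<t},T_t)\le h_{t-1}+\eta,\qquad h_t\le H(V_{t-1}\mid Y_{\le t})+\eta.$$

Consequently both $I(V_t;Y_t\mid Y_{<t},T_t)$ and $I(V_{t-1};Y_t\mid Y_{<t})$ are at most $h_{t-1}-h_t+\eta$. Sum over $t\le n$, divide by $n$ and let $n\to\infty$. With $V=(X'_{-p},\dots,X'_0)$, stationarity yields

$$I(V;Y_0\mid Y_{<0},T_0)\le\eta,\qquad I(V;Y_k\mid Y_{<k})\le\eta.\tag{A.4}$$

Since $Z_k$ is independent of $Y_{<k}$, the second bound implies $I(V;Z_k)\le\eta$. Thus $E\operatorname{Var}(Z_k\mid V)\ge e^{-2\eta}$, and

$$\|E[Z_k\mid V]\|\le\sqrt{2\eta}.\tag{A.5}$$

By the first bound in (A.4) and Pinsker's inequality,

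$$\|E[g(Y_0)\mid V,Y_{<0},T_0]-E[g(Y_0)\mid Y_{<0},T_0]\|\le\sqrt\eta/N.$$

The second conditional expectation vanishes off the cores. On a core, the conditional law of $Y_0$ is $\mathcal N(Y_0-Z_0,1)$ restricted to that core. Its log-density oscillates by at most $(|Z_0|+1)/N$, which bounds its total variation distance from the uniform law. Since $g$ has uniform mean zero, this conditional expectation is at most $(|Z_0|+1)/N^2$ in modulus. For $\mu=E[g(Y'_0)\mid V]$ we conclude that

$$\|\mu\|\le\varepsilon+\sqrt\eta/N+2/N^2.\tag{A.6}$$

*Step 3. Evaluate one covariance in two ways.* Put $R=g(Y'_0)-\mu$ and $Z'_k=\sum_ja_jY'_{k-j}$, so that $\|Z'_k-Z_k\|\le C\varepsilon$. By (F), $R$ is orthogonal to every $Y'_t$ with $t\ne0$. Therefore $E[RZ'_k]=a_kE[RY'_0]$.

Moreover, $R$ is orthogonal to functions of $X'_0$, and both $R$ and $\mu$ vanish unless $X'_0$ is inner. By (A.3),

$$E[RY'_0]=EG(Y'_0)-E[\mu(Y'_0-\bar y_{X'_0})]\ge cN^{-2}-\varepsilon/N-\|\mu\|/N.$$

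On the other hand $E[g(Y_0)Z_k]=0$, so

$$E[RZ'_k]=E[R(Z'_k-Z_k)]+E[(g(Y'_0)-g(Y_0))Z_k]-E\big[\mu\,E[Z_k\mid V]\big].$$

By (A.5) this is at most $C\varepsilon+\|\mu\|\sqrt{2\eta}$ in modulus. Together,

$$N^{-2}\le C\big\{\varepsilon+\|\mu\|(\sqrt\eta+1/N)\big\}.$$

Take $\varepsilon=\tau N^{-5/2}$ with $\tau\le1$. Step 1 and (A.6) turn the last inequality into

$$1\le C\big\{N^{-1/2}+(\tau^{1/3}+N^{-1/2})^2\big\}.$$

This is false for a small fixed $\tau$ and all large $N$. □

**Proof of Theorem 3.2(ii), upper bound.**

*Step 1. The quantizer.* Put $N_1=\lfloor N/5\rfloor$ and $\Gamma=(0,C_1/N]$, with $C_1$ chosen below. Let $q_0$ have the cut points (3.1) for $N_1$ cells, together with those dividing $\Gamma$ into $N_1$ equal parts. Obtain $q$ by halving every cell in $\Gamma$. It has at most $4N_1+2\le N$ interval cells for $N\ge10$.

Let $\hat Y_t$ be the point nearest to zero in the closure of the $q_0$-cell of $Y_t$, and let $e_t=Y_t-\hat Y_t$. Then $|\hat Y_t|\le|Y_t|$ and $|e_t|\le\pi(1+Y_t^2)/N_1$. So $\|e_t\|\le C/N$, with $C$ independent of $C_1$.

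*Step 2. The side information.* Regard $\hat Y$ and $e$ as $n$-vectors. With independent standard normal vectors $\xi_1,\xi_2$, let $W=(W_1,W_2)$, where

$$W_1=\sqrt N\,e-Q\hat Y/\sqrt N+\xi_1,\qquad W_2=(\kappa I-Q)^{1/2}e+\xi_2.$$

The information about a signal observed in standard Gaussian noise is at most half its mean squared norm. Hence $I(W;Y_1^n)\le C_0n/N$, with $C_0$ independent of $n$ and $C_1$.

The log-density of $Y_1^n$ contains the terms $-e^\top Q\hat Y-e^\top Qe/2$. The log-likelihood of $W_1$ cancels the first, and that of $W_2$ replaces the second by $-\kappa|e|^2/2$. Given $W$, the density of $Y_1^n$ is therefore a function of the $q_0$-symbols and $W$, multiplied by

$$\prod_t\exp\{v_te_t-(N+\kappa)e_t^2/2\},\qquad v=\sqrt N\,W_1+(\kappa I-Q)^{1/2}W_2.$$

So, given $W$ and all symbols, the $Y_t$ are independent, with laws depending only on $t$, $W$ and $q_0(Y_t)$. In particular, $Y_1^n$ is a $q_0$-chain given $W$.

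*Step 3. Coding.* Fix $C_1$ so that $\nu=P[Y_0\in\Gamma]$ exceeds $C_0/(N\log2)$ for all large $N$. Then also $\nu\le C/N$. Lemma A.2 applies with $\tilde Y=Y$, $\delta=0$, $b=2$ and $w=C_1/(NN_1)$. Letting $n\to\infty$ gives $d(Y,\mathcal S(q))\le w\sqrt\nu\le CN^{-5/2}$. □

For the remaining lower bounds, rescale so that $\operatorname{Var}(Y_0)=1$, and fix $k\ge1$ with $r=EY_0Y_k\ne0$. The model $Y'$ is a QVLMC, stationarily coupled with $Y$ so that $\|Y_0-Y'_0\|=\varepsilon$. Given $X'_0$, the variables $Y'_0$ and $Y'_k$ are independent.

**Proof of Theorem 3.2(i) and Proposition 3.1.**

*Step 1. A test function.* Let $h$ be 1-Lipschitz with $|h|\le1$, and put $\rho(y)=E[h(Y_k)\mid Y_0=y]$. Let $J\subset I_x$ be an interval of length $\ell$ on which $\rho$ is monotone with $|\rho'|\ge c$. Put $\bar h_x=E[h(Y'_k)\mid X'_0=x]$, or zero if this cell is never visited.

On one of the outer thirds of $J$, the function $\rho-\bar h_x$ has constant sign and modulus at least $c\ell/6$. Let $g_J$ be the tent function on that third, with that sign and slopes $\pm1$. Put $F_J(y,z)=g_J(y)(h(z)-\bar h_x)$. With $\varphi$ the standard normal density,

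$$EF_J(Y'_0,Y'_k)=0,\qquad EF_J(Y_0,Y_k)\ge c\,\ell^3\inf_J\varphi.\tag{A.7}$$

*Step 2. Lower bound in (i).* Take $h=\tanh$, so that $|\rho'|\ge c$ on $[-1,1]$. Sum $F_J$ over the at most $N$ intersections of cells with $[-1,1]$. The sum is bounded, 2-Lipschitz in $y$ and 1-Lipschitz in $z$. Thus (A.7) gives $3\varepsilon\ge c\sum\ell^3\ge cN^{-2}$.

*Step 3. Proposition 3.1.* For small $\alpha$ we have $2\le b\le\sqrt{2\log(1/\alpha)}$. Take $h(z)=\tanh(z-rb)$ and $J=[b+1/b,b+2/b]$. On $J$ we have $|\rho'|\ge c$ uniformly in $b$, and $\varphi\ge c\varphi(b)\ge cb\alpha$. So $EF_J(Y_0,Y_k)\ge c\alpha/b^2$.

The event $\{Y_0>b\}$ contributes at most $3\varepsilon\sqrt\alpha$ to the difference of the two expectations in (A.7). On its complement $g_J(Y_0)=0$, and $g_J(Y'_0)\ne0$ requires $|Y_0-Y'_0|\ge1/b$. Since $|F_J|\le2/b$, the complement contributes at most $2b\varepsilon^2$. Hence $c\alpha/b^2\le3\varepsilon\sqrt\alpha+2b\varepsilon^2$, which forces $\varepsilon\ge c\sqrt\alpha/b^2$.

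*Step 4. Upper bound in (i).* Use the cut points (3.1) and put $X_t=q(Y_t)$. Let $f_x$ be uniform on $I_x$. For the two unbounded cells, let it be uniform on a unit subinterval at the finite end. All supports lie in $[-N-1,N+1]$.

Call a cell *central* if it meets $[-\sqrt N,\sqrt N]$. For large $N$, the length $\ell$ of a central cell is at most $C(1+y^2)/N$ for every $y$ in it.

Let $F_t$ be the conditional distribution function of $Y_t$ given $X_1^n$ and $Y_1^{t-1}$. The variables $F_t(Y_t)$ are independent, uniform and independent of $X_1^n$. Let $Y'_t$ be the quantile of $f_{X_t}$ at level $F_t(Y_t)$. Then $Y'$ is a simple $q$-chain.

On a central cell, $|Y'_t-Y_t|$ is at most $\ell$ times the total variation distance between $F_t$ and the uniform law. Now $F_t$ is a mixture of the laws of $Y_t$ given $X_t$ and all other coordinates of $Y_1^n$. Their log-densities oscillate by at most $\ell(|(QY_1^n)_t|+\kappa\ell)$. Here $(QY_1^n)_t$ is centered Gaussian with variance $Q_{tt}\le\kappa$.

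By Jensen's inequality, the central cells contribute at most $CN^{-4}$ to $E(Y'_t-Y_t)^2$, uniformly in $t$ and $n$. The other cells have total probability at most $Ce^{-cN}$, and there the error is at most $|Y_t|+N+1$. Apply Lemma A.1 and let $n\to\infty$. □

**Proof of Theorem 3.2(iii).**

*Step 1. Lower bound.* For $0\le j,l\le N$ let

$$M_{jl}=E\exp\{i(jY_0-\operatorname{sign}(r)\,lY_k)/\sqrt N\}=e^{-j^2/(2N)}\,z_j^{\,l}\,e^{-l^2/(2N)},\qquad z_j=e^{|r|j/N}.$$

Define $M'$ by the same expectation with $Y'$ in place of $Y$. Conditioning on $X'_0$ shows that $M'$ has rank at most $N$, so it is singular.

Use the maximum column sum norm. The columns of the inverse of the Vandermonde matrix $(z_j^l)$ are the coefficient vectors of the Lagrange polynomials. Since $|z_j-z_{j'}|\ge|r||j-j'|/N$, the norm of this inverse is at most

$$\max_j\prod_{j'\ne j}\frac{1+z_{j'}}{|z_j-z_{j'}|}\le\max_j\frac{(4N/|r|)^N}{j!\,(N-j)!}\le(8e/|r|)^N.$$

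Thus $M^{-1}$ has norm at most $(8e^2/|r|)^N$. The entries of $M-M'$ are at most $2\sqrt N\varepsilon$ in modulus. Singularity of $M'$ requires $2(N+1)\sqrt N\,\varepsilon\ge(|r|/(8e^2))^N$.

*Step 2. Upper bound.* Put $2\tau^2=\min s^2$ and $h=N^{-1/2}$. Write $Y_1^n=U+\sqrt2\,\tau\xi$, with $\xi$ standard normal and independent of the Gaussian vector $U$. Let $\varphi_v$ be the $\mathcal N(0,v^2)$ density. For fixed $v$, Poisson summation gives

$$h\sum_{j\in\mathbb Z}\varphi_v(jh-u)=1+O(e^{-cN})\quad\text{uniformly in }u.$$

Given $U$, draw independent integers $K_t$ with $P[K_t=j\mid U]\propto\varphi_\tau(jh-U_t)$, and independent standard normals $\xi'_t$. Given $U_t=u$, the density of $hK_t+\tau\xi'_t$ is

$$\varphi_{\sqrt2\tau}(y-u)\,\frac{\sum_j\varphi_{\tau/\sqrt2}(jh-(u+y)/2)}{\sum_j\varphi_\tau(jh-u)}=\varphi_{\sqrt2\tau}(y-u)\,\big(1+O(e^{-cN})\big).$$

So we may couple, coordinate by coordinate given $U$, such that $Y_t=hK_t+\tau\xi'_t$ except with probability $O(e^{-cN})$. By the Gaussian tails, $|K_t|\ge N/2$ also has probability $O(e^{-cN})$.

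Let $X_t=K_t1\{|K_t|<N/2\}$, which takes at most $N$ values, and put $Y''_t=hX_t+\tau\xi'_t$. The fourth moment of $Y''_t-Y_t$ is $O(N^2)$. Cauchy–Schwarz therefore gives $\|Y''_t-Y_t\|\le Ce^{-cN}$.

Label the cells of a comb by the values of $X_t$, and draw $Y'_t$ uniformly from $I_{X_t}\cap[Y''_t-w,Y''_t+w]$. Since $\xi'$ is independent of $X_1^n$, this is a simple $q$-chain. Apply Lemma A.1, and let $w\to0$ and $n\to\infty$. □

**Proof of Theorem 3.3.** Rescale so that $\sigma=1$. The density of $Y_0$ is positive, bounded and continuous. In the log-density of $Y_1^n$, the only terms involving two coordinates are $Y_t\,m(Y_{t-1})$.

Suppose that we observe $F+F'+\xi$, where $F$ and $F'$ are functions of one coordinate each and $\xi$ is standard normal noise. This adds to the log-density the term $-FF'$, together with terms involving single coordinates.

*Part (i).* Let $v=\operatorname{Var}(m(Y_0))=\operatorname{Var}(Y_0)-1$. The case $v=0$ is trivial. Otherwise let $\lambda^2=\sqrt{v/(1+v)}$ and

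$$W_t=\lambda Y_t+m(Y_{t-1})/\lambda+\xi_t,\qquad t=2,\dots,n.$$

Given $W$, the coordinates of $Y_1^n$ are independent. Also

$$\operatorname{Var}(W_t)=1+\lambda^2+(\lambda+1/\lambda)^2v=(\sqrt v+\sqrt{1+v})^2.$$

Hence $I(W;Y_1^n)\le n\log(\sqrt v+\sqrt{1+v})$. The assumption on $N$ is equivalent to $N>\sqrt v+\sqrt{1+v}$. Apply Lemma A.2 with $\tilde Y=Y$ and a comb, and let $w\to0$ and $n\to\infty$.

*Part (ii), upper bound.* Keep Steps 1 and 3 of the proof of the upper bound in Theorem 3.2(ii). The fourth moment gives $\|e_t\|\le C/N$. Put $\tilde e_t=m(Y_t)-m(\hat Y_t)$, so that $|\tilde e_t|\le C|e_t|$. Then

$$Y_t\,m(Y_{t-1})=\hat Y_t\,m(\hat Y_{t-1})+e_t\,m(Y_{t-1})+\hat Y_t\,\tilde e_{t-1}.$$

Let $W$ consist of

$$\sqrt N\,e_t+m(Y_{t-1})/\sqrt N+\xi_t,\qquad\sqrt N\,\tilde e_{t-1}+\hat Y_t/\sqrt N+\xi'_t,\qquad t=2,\dots,n.$$

These observations cancel the last two terms, and the first depends only on the symbols. So $Y_1^n$ is a $q_0$-chain given $W$, and $I(W;Y_1^n)\le C_0n/N$, as required.

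*Part (ii), lower bound.* In the proof of the lower bound in Theorem 3.2(ii), replace $(-1,1]$ by an interval of length at most 2 on which $|m'|\ge c$, and cut it into $2N$ equal parts. Take $k=1$ and $Z'_1=Y'_1-m(Y'_0)$, so that $\|Z'_1-Z_1\|\le C\varepsilon$. Steps 1 and 2 are unchanged.

Redefine $G(y)=g(y)(m(y)-m(\bar y_x))$ on the cores. This function has one sign, is $(C/N)$-Lipschitz and satisfies $|EG(Y_0)|\ge cN^{-2}$. By (F),

$$|E[RZ'_1]|=\big|E[R\,(m(Y'_0)-m(\bar y_{X'_0}))]\big|\ge cN^{-2}-C(\varepsilon+\|\mu\|)/N.$$

The upper bound on $|E[RZ'_1]|$ in Step 3 is unchanged, and the same contradiction follows. □
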